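# Euclidean Norm Chance Constraints with Fitted t-Distribution: Two Degrees of Freedom vs. All Others

Claude

*Autonomous unpublished manuscript*

**Abstract**

In chance-constrained programming (CCP) with a fitted distribution, the choice of the fit determines whether the resulting problem can be solved. This paper settles that choice, within the real t and Gaussian family, for the constraint $\mathbb P\{\|A\xi+b\|>t\}\le p$, which includes mean square error (MSE) outage constraints. When $A$ has at least two rows and two columns, the constraint is convex in $(A,b,t)$ if and only if $\xi$ has exactly two degrees of freedom and $p\le 1/8$. In that case the outage probability has an explicit algebraic form, and the smallest feasible $t$ over a box of decisions can be computed in polynomial time. With more than two degrees of freedom, Gaussian included, the same real problem is NP-hard at every fixed outage level, even to inverse-polynomial accuracy. For circular complex data with two degrees of freedom, the sharp convexity threshold is $1/6$. As an application, Kullback-Leibler robust MSE precoding around such a fit, with fixed receive directions and outage targets up to $1/8$, has an exact convex formulation.

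**Index Terms**

Chance-constrained programming, t-distribution, exact convexity, NP-hardness, MSE outage.

## I. Introduction

Many design problems require a random error vector to be short with high probability. MSE constrained transceiver design [1], [2] and line capacity limits in power networks [3] are two examples. Both lead to the constraint

$$\mathbb P\{\|A\xi+b\|>t\}\le p, \tag{1}$$

where $A$, $b$ and $t$ depend affinely on the decision.

Constraints of this type are usually replaced by convex safe approximations [2], [4], [5]. For non-Gaussian uncertainty, He [1] fits a simple distribution and compensates for the Kullback-Leibler (KL) mismatch by lowering $p$; see also [6]. In [1], the fit is Gaussian or a t-distribution with $\nu>2$ degrees of freedom (DoF). The fitted constraint is then approximated through unimodality and the Vysochanskii-Petunin inequality. For the t-distribution, this step also requires a zero-forcing condition on the mean. It is left open whether any fit makes the fitted constraint itself tractable.

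Exact convexity is known for linear chance constraints under elliptical distributions when $p\le1/2$ [7], [8]. The closest work on (1) is by Lubin, Bienstock and Vielma [3]. For Gaussian $\xi$, they prove convexity when $A$ has one row and $p\le 1/2$. For two rows, they exhibit nonconvexity at $p=0.455$ and leave smaller outage levels open. The theory of eventual convexity [9], [10] yields convexity for small $p$ under Gaussian and t-distributions, but it assumes a generalized concavity in the decision variable and does not decide the question for (1).

This paper answers the question for all $\nu\in(0,\infty]$ and $p\in(0,1)$. For real matrices with at least two rows and two columns:

- If $\nu=2$, then (1) is convex exactly for $p\le1/8$, independently of the dimensions. This range contains the 10% outage target used in [1].
- If $\nu\ne2$, then (1) is nonconvex for every $p$, however small.
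- If $\nu>2$ or $\xi$ is Gaussian, then minimizing $t$ subject to one constraint (1) and a box is NP-hard for every fixed $p$, with the dimensions as part of the input.

The positive result also covers complex data with any relation matrix, and its threshold improves to $1/6$ for circular data. The negative results for $\nu\neq 2$ concern real data. They are not claimed for the smaller class of complex-linear maps of circular vectors.

Section II formulates the problem and computes the outage probability for $\nu=2$. Section III proves the sharp convexity thresholds. Section IV treats all other DoF and compares the complexities. Section V applies the result to transceiver design, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$. The standard normal distribution function is $\Phi$. A *quantile* always means the quantile of level $1-p$.

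## II. Problem Formulation and Analysis

### A. The Fitted Constraint

**Definition 1.** Let $g\sim\mathcal N(0,I_n)$. For $0<\nu<\infty$, the standard t-vector is $\xi=g/\sqrt{\chi^2_\nu}$, where the chi-square variable is independent of $g$. For $\nu=\infty$, put $\xi=g$.

Every real or complex t-vector in [1] is an affine image of a standard one, once real and imaginary parts are separated. Location and scale can therefore be absorbed into $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$.

Let $f_1$ be the fitted density. An event has probability at most $p$ under all $f$ with $D(f\|f_1)\le d$ if and only if its probability under $f_1$ is at most

$$\phi(p,d)=\sup_{z>0}\frac{e^{-d}(1+z)^p-1}{z}\in(0,p]; \tag{2}$$

see [1, Sec. II] and [6]. Hence it suffices to study (1). Define

$$r_p(A,b)=\min\{t:\mathbb P\{\|A\xi+b\|>t\}\le p\}.$$

The feasible set of (1) is the epigraph of $r_p$. The function $r_p$ is absolutely homogeneous and positive away from the origin. Thus convexity of (1), the norm property of $r_p$, and convexity of $r_p^2$ are all equivalent.

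A polynomial in $\xi$ is either constant or has a continuous distribution whose support is an interval. Its quantile is therefore unique and depends continuously on the coefficients. In particular, $r_p$ is continuous.

### B. Outage Probability with Two DoF

Let $Q(x)=x^TSx+2c^Tx+Q(0)$ be nonconstant, with $S\succeq0$. For $\lambda>0$, put $x_\lambda=-(S+\lambda I)^{-1}c$ and

$$T(\lambda)=\min_x\{Q(x)+\lambda(1+\|x\|^2)\}=\lambda+Q(0)-c^T(S+\lambda I)^{-1}c. \tag{3}$$

The minimum is attained at $x_\lambda$, and $T'(\lambda)=1+\|x_\lambda\|^2$. The function $T$ is concave and increases from $\inf Q$ to $\infty$.

**Lemma 1.** *If $\nu=2$, then*

$$\mathbb P\{Q(\xi)\le T(\lambda)\}=\Pi(\lambda):=\frac{\det(I+S/\lambda)^{-1/2}}{1+\|x_\lambda\|^2}. \tag{4}$$

*Proof:* The proof uses the transform of Glasserman, Heidelberger and Shahabuddin [11], in which the quadratic form is multiplied by the mixing variable. Write $\xi=g/\sqrt{2Y}$ with $Y$ standard exponential, and let $V=Y(T(\lambda)-Q(\xi))$. Integrating first over $g$ and then over $Y$ gives

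$$\psi(\theta):=\mathbb Ee^{\theta V}=\frac{\det(I+\theta S)^{-1/2}}{\theta\,[T(1/\theta)-T(\lambda)]},\qquad 0<\theta<1/\lambda .$$

In the half-plane $\mathrm{Re}\,\theta>0$, the numerator is analytic and has modulus at most one. By (3), $\mathrm{Im}\,T(z)$ has the sign of $\mathrm{Im}\,z$. So the only pole of $\psi$ in this half-plane is $1/\lambda$, where $\psi(\theta)/\theta$ has residue $-\Pi(\lambda)$.

At zero, the rational function $T$ either has a pole or takes the value $\inf Q<T(\lambda)$. Hence $\psi(\theta)=O(1/|\theta|)$ at infinity in the half-plane. Since $V$ has no atom at zero, Laplace inversion gives

$$\mathbb P\{V>0\}=\frac1{2\pi i}\int_{\theta_0-i\infty}^{\theta_0+i\infty}\frac{\psi(\theta)}{\theta}\,d\theta,\qquad 0<\theta_0<1/\lambda.$$

Closing the contour clockwise to the right yields (4). ■

The function $\Pi$ increases from $0$ to $1$, and differentiating (4) shows that $\Pi'>0$. The quantile of $Q(\xi)$ is therefore $T(\lambda)$ at the unique root of $\Pi(\lambda)=1-p$, and this root is a smooth function of the data.

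## III. Exact Convexity with Two Degrees of Freedom

### A. Second Derivative of the Quantile

Let $\nu=2$ and $A\neq0$. For a direction $(B,\beta)$, consider

$$q(s)=r_p^2(A+sB,\,b+s\beta).$$

Apply Lemma 1 to $Q_s(x)=\|(A+sB)x+b+s\beta\|^2$. Let $\lambda$ be the root of $\Pi=1-p$, and put

$$W=S+\lambda I,\qquad x=-W^{-1}c,\qquad \omega=1+\|x\|^2 .$$

All of these depend smoothly on $s$, and

$$q=Q_s(x)+\lambda\omega,\qquad \tfrac12\ln\det W-\tfrac n2\ln\lambda+\ln\omega=-\ln(1-p). \tag{5}$$

From now on, all quantities are evaluated at $s=0$, and dots denote derivatives in $s$. Multiplying $(A,b,B,\beta)$ by a common positive factor multiplies $q$ and $\lambda$ by its square. So $\lambda=1$ may be assumed. Put

$$R=W^{-1},\qquad y=\dot x,\qquad f=Bx+\beta,\qquad E=\dot W-\dot\lambda W=A^TB+B^TA-\dot\lambda S,$$

and introduce the normalized quantities

$$\hat A=AR^{1/2},\quad \hat B=BR^{1/2},\quad \hat E=R^{1/2}ER^{1/2},\quad \hat x=\frac{R^{1/2}x}{\sqrt\omega},\quad \hat y=\frac{R^{-1/2}y}{\sqrt\omega},\quad \hat f=\frac f{\sqrt\omega},$$

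$$U=\hat A^T\hat A=I-R,\qquad \tau=\mathrm{Tr}\,U>0,\qquad \rho=\|\hat x\|^2,\qquad \Delta=\frac\tau2+2\rho .$$

Finally, define

$$\Gamma=I-\frac2\Delta\hat x\hat x^T,\qquad M=\hat E+2(\hat x\hat y^T+\hat y\hat x^T).$$

Then $\Gamma\succ0$, with $\Gamma^{-1}=I+(4/\tau)\hat x\hat x^T$.

**Lemma 2.** *The matrix $M$ has zero trace, and*

$$\frac\Delta\omega\ddot q=2\Delta\Big\|\hat f-\frac{\hat B\hat x}\Delta\Big\|^2+\mathrm{Tr}(\hat B\Gamma\hat B^T)+2\hat y^T\Big[\Big(1-\frac\tau2\Big)I-U\Big]\hat y-\frac12\|M\|_F^2. \tag{6}$$

*Proof:* Differentiating the second identity in (5) once gives

$$\mathrm{Tr}(RE)+4x^Ty/\omega=0, \tag{7}$$

which says that $\mathrm{Tr}\,M=0$. Differentiating it twice gives

$$\tfrac12\mathrm{Tr}(R\ddot W)-\tfrac12\mathrm{Tr}(R\dot WR\dot W)-\tfrac n2(\ddot\lambda-\dot\lambda^2)+\frac{2(\|y\|^2+x^T\ddot x)}\omega-\frac{4(x^Ty)^2}{\omega^2}=0 .$$

Here $\dot W=E+\dot\lambda W$ and $\ddot W=2B^TB+\ddot\lambda I$. From $Wx=-c$ and $\ddot c=2B^T\beta$,

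$$\ddot x=-R\,(2\dot Wy+2B^Tf+\ddot\lambda x).$$

After substitution, the terms in $\dot\lambda^2$ cancel, and the explicit terms linear in $\dot\lambda$ vanish by (7). What remains is

$$\Delta\ddot\lambda=\|\hat B\|_F^2-\tfrac12\|\hat E\|_F^2+2\hat y^T(I-U)\hat y-4\hat x^T\hat E\hat y-4\hat f^T\hat B\hat x-4(\hat x^T\hat y)^2. \tag{8}$$

Since $x$ minimizes the expression in (3), whose Hessian is $2W$, the first identity in (5) gives

$$\ddot q=2\|f\|^2+\omega\ddot\lambda-2y^TWy=\omega\big(2\|\hat f\|^2+\ddot\lambda-2\|\hat y\|^2\big). \tag{9}$$

Moreover,

$$\tfrac12\|M\|_F^2=\tfrac12\|\hat E\|_F^2+4\hat x^T\hat E\hat y+4(\hat x^T\hat y)^2+4\rho\|\hat y\|^2 .$$

Combining this with (8) and (9), using $4\rho-2\Delta=-\tau$, and completing the square in $\hat f$ yields (6). ■

The outage level enters through a single inequality. By (4), $1-p=\det(I-U)^{1/2}/\omega$. Also $\det(I-U)\le e^{-\tau}$ and $\rho\le\|x\|^2/\omega=1-1/\omega$. Therefore

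$$(1-p)(1+\tau/2)\le1-\rho. \tag{10}$$

### B. The Sharp Threshold

The following necessary condition holds for all DoF.

**Lemma 3.** *Let $m,n\ge2$ and $\nu\in(0,\infty]$. If $r_p$ is convex, then the quantile $h(\delta)$ of $\xi_1+\delta\xi_2^2$ is convex on $[0,\infty)$.*

*Proof:* The vector $X=(L+a\xi_1/(2L),\ \xi_2)$, padded with zeros, is affine in $a$. So the quantile of

$$\|X\|^2-L^2=a\xi_1+\xi_2^2+a^2\xi_1^2/(4L^2)$$

is convex in $a$. Letting $L\to\infty$ shows that the quantile $H(a)$ of $a\xi_1+\xi_2^2$ is convex. Its perspective $h(\delta)=\delta H(1/\delta)$ is convex for $\delta>0$, and $h$ is continuous at zero. ■

**Theorem 1.** *Let $\nu=2$. If $0<p\le1/8$, then $r_p$ is a norm on $\mathbb R^{m\times n}\times\mathbb R^m$ for all $m,n\ge1$. If $p>1/8$ and $m,n\ge2$, then $r_p$ is not convex.*

*Proof:* Let $p\le1/8$. By (10), $8\rho+\frac72\tau\le1$. With $\kappa_0=1-\frac32\tau$, this implies

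$$\kappa_0>0,\qquad \tau+4\rho\le\tfrac12,\qquad 2\rho/\kappa_0\le\tfrac14. \tag{11}$$

Since $U\preceq\tau I$, Lemma 2 gives $\ddot q\ge0$ once it is shown that

$$\tfrac12\|M\|_F^2\le J:=\mathrm{Tr}(\hat B\Gamma\hat B^T)+2\kappa_0\|\hat y\|^2. \tag{12}$$

Assume $M\ne0$, and center it with respect to $U$:

$$Z=M-\frac{\mathrm{Tr}(UM)}\tau I .$$

Then $\mathrm{Tr}(UZ)=0$. Recall that $\mathrm{Tr}\,M=0$ and $\hat E=\hat A^T\hat B+\hat B^T\hat A-\dot\lambda U$. Hence

$$\tfrac12\|M\|_F^2=\tfrac12\langle M,Z\rangle=\langle\hat B,\hat AZ\rangle+2\hat y^TZ\hat x. \tag{13}$$

The Cauchy-Schwarz inequality gives $(\frac12\|M\|_F^2)^2\le JK$, where

$$K=\mathrm{Tr}(\hat AZ\Gamma^{-1}Z\hat A^T)+\frac2{\kappa_0}\|Z\hat x\|^2\le\Big(1+\frac{4\rho}\tau\Big)\mathrm{Tr}(UZ^2)+\frac2{\kappa_0}\|Z\hat x\|^2 .$$

Let $\alpha_+$ and $-\alpha_-$ be the largest and smallest eigenvalues of $Z$. Both $\alpha_+$ and $\alpha_-$ are nonnegative because $\mathrm{Tr}(UZ)=0$. Taking the inner product of $(\alpha_+I-Z)(Z+\alpha_-I)\succeq0$ with $U$ gives the Bhatia-Davis bound [12]

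$$\mathrm{Tr}(UZ^2)\le\tau\alpha_+\alpha_-.$$

Also $\|Z\hat x\|^2\le\rho(\alpha_+^2+\alpha_-^2)$. By (11),

$$K\le\tfrac12\alpha_+\alpha_-+\tfrac14(\alpha_+^2+\alpha_-^2)=\tfrac14(\alpha_++\alpha_-)^2\le\tfrac12\|M\|_F^2 .$$

The last step holds because $\alpha_++\alpha_-$ is the difference of two eigenvalues of $M$. This proves (12).

Thus $r_p^2$ is convex on every segment that avoids $\{A=0\}$. After a zero row is added if necessary, this subspace has codimension at least two. Every segment is then a limit of segments avoiding it, and continuity gives convexity everywhere.

For the converse, consider $Q(\xi)=2\xi_1+\delta(\xi_2^2+\dots+\xi_{j+1}^2)$. Only $j=1$ is needed here; $j=2$ is used in Appendix A. Put $v=\lambda^2/(1+\lambda^2)$ and $a=2/j$. By Lemma 1, the graph of the quantile $T$ as a function of $\delta>0$ is

$$T=\lambda-\frac1\lambda,\qquad \delta=\lambda\Big[\Big(\frac v{1-p}\Big)^a-1\Big],\qquad v>1-p .$$

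Both coordinates increase with $v$. Convexity of $T$ in $\delta$ therefore requires

$$\frac{d\delta}{dT}=v\Big[\Big(\frac v{1-p}\Big)^a\big(1+2a(1-v)\big)-1\Big]$$

to be nonincreasing in $v$. Its derivative with respect to $v$ at $v=1-p$ equals

$$a\,[(4+2a)p-1]. \tag{14}$$

For $j=1$, this is $2(8p-1)$, and $T=2h(\delta/2)$. Lemma 3 therefore excludes convexity when $p>1/8$. ■

**Remark 1.** Equivalently, if $(X,Y)$ is jointly t-distributed with two DoF and $p\le 1/8$, then the quantile of $\|X+Y\|$ is at most the sum of the quantiles of $\|X\|$ and $\|Y\|$. The locations and the joint scatter matrix are arbitrary.

### C. Circular Complex Uncertainty

Theorem 1 applies to every complex t-vector with two DoF. A zero relation matrix allows a larger outage level.

**Theorem 2.** *Let $\xi\in\mathbb C^n\cong\mathbb R^{2n}$ be a standard t-vector with $\nu=2$. If $0<p\le1/6$, then $r_p$ is a norm on $\mathbb C^{m\times n}\times\mathbb C^m$. If $p>1/6$ and $m,n\ge2$, it is not convex.*

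*Proof:* See Appendix A. ■

## IV. Comparison with Other Degrees of Freedom

All data in this section are real.

### A. Convexity Comparison

Convexity fails on the two sides of $\nu=2$ for different reasons. For heavier tails, the necessary condition of Lemma 3 is violated.

**Lemma 4.** *If $0<\nu<2$, then $h$ is not convex for any $p\in(0,1)$.*

*Proof:* See Appendix B. ■

For lighter tails, the quantile is close to a concave quadratic on a suitable affine family of data. This holds for every Gaussian scale mixture $\xi=\sigma g$, with $\sigma>0$ independent of $g$, such that

$$\mathbb E(\sigma^{2+\gamma}+\sigma^{-2-\gamma})<\infty\quad\text{for some }\gamma\in(0,1]. \tag{15}$$

Condition (15) covers all $\nu\in(2,\infty]$. Write $\xi=(\xi_0,\eta)\in\mathbb R\times\mathbb R^k$, and let $z_p$ be the quantile of $\xi_0$. For parameters $z,\delta,\theta$ and a vector $u\in\mathbb R^k$, put $\zeta=\xi_0-z$ and

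$$X(u)=\big(1+\delta\zeta+\delta^2\theta\,u^T\eta,\ \ \delta(\eta+\zeta u)\big)\in\mathbb R^{k+1}. \tag{16}$$

Then $X(u)=A(u)\xi+b(u)$, with $A$ and $b$ affine in $u$. Let $r(u)$ be the quantile of $\|X(u)\|$.

**Lemma 5.** *Assume (15) and fix $p\in(0,1)$. There are a rational $\theta>0$ and constants $\kappa,c_0,C>0$, all independent of $k$, such that*

$$\big|\,r(u)-r(0)+\kappa\delta^3\|u\|^2\,\big|\le Ck^3\delta^{3+\gamma} \tag{17}$$

*whenever $0<\delta\le c_0/k$, $|z-z_p|\le\delta^3$ and $\|u\|\le1$.*

*Proof:* See Appendix C. ■

**Theorem 3.** *Let $m,n\ge2$, $\nu\in(0,\infty]$ and $p\in(0,1)$. The set of real $(A,b,t)$ satisfying (1) is convex if and only if $\nu=2$ and $p\le1/8$.*

*Proof:* Theorem 1 settles $\nu=2$, and Lemmas 3 and 4 settle $\nu<2$. For $\nu>2$, take $k=1$ and a small $\delta$ in Lemma 5. Then $r(1)<r(0)$ and $r(-1)<r(0)$, which contradicts convexity for $m=n=2$. Padding with zeros covers larger dimensions. ■

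### B. Complexity Comparison

Let $A(w)$ and $b(w)$ be affine maps with rational coefficients. Consider the CCP with a single chance constraint,

$$\min_{w\in[-1,1]^N,\ t}\ t\qquad\text{s.t.}\qquad\mathbb P\{\|A(w)\xi+b(w)\|>t\}\le p. \tag{P}$$

The dimensions are part of the input, while $p$ and the distribution family are fixed.

**Theorem 4.**

*(a) If $\nu=2$ and $p\le1/8$ is rational, the optimal value of (P) can be computed within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

*(b) Fix any $p\in(0,1)$ and any $\nu\in(2,\infty]$, or any scale mixture satisfying (15). Unless $\mathrm P=\mathrm{NP}$, no algorithm computes the optimal value of (P) within $\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

*Proof:* (a) A convex function can be minimized over a box in polynomial time, given a polynomial-time oracle for its approximate values [13, Thm. 4.3.13]. By Theorem 1, it suffices to evaluate $r_p$. The case $A=0$ is immediate.

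If $A\ne0$, the bound $\Pi(\lambda)\ge1-\mathrm{Tr}(S)/(2\lambda)-\|c\|^2/\lambda^2$ gives an upper bound of polynomial bit length for the root $\lambda^*$ of $\Pi=1-p$. Since $\Pi(\lambda)^2$ is rational for rational $\lambda$, bisection can be performed exactly. By concavity of $T$ and (4), $T'\le1/(1-p)$ on $[\lambda^*,\infty)$. The upper endpoints of the bisection therefore give $r_p^2=T(\lambda^*)$ with geometrically decreasing error.

(b) Suppose such an algorithm exists. It is used to solve unweighted MAX-CUT, which is NP-hard [14]. Take a graph with $N$ vertices, $k\ge1$ edges and maximum cut size $j^*$. Let $u(w)\in\mathbb R^k$ have the entry $(w_i-w_j)/(2k)$ for each edge $ij$. The convex function $\|u(w)\|^2$ attains its maximum over the box at a vertex, so this maximum is $j^*/k^2\le1$. Put $\delta=(C_1k)^{-\lceil5/\gamma\rceil}$, where $C_1$ is a large fixed integer.

First, a rational $z$ with $|z-z_p|\le\delta^3$ is needed. Write the quantile of $|\delta^{-2}+\xi_0|$ as $\delta^{-2}+z'$. Then $z'\ge z_p$, and Chebyshev's inequality gives

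$$\mathbb P\{z_p<\xi_0\le z'\}=\mathbb P\{\xi_0<-2\delta^{-2}-z'\}=O(\delta^4).$$

The density of $\xi_0$ is positive and continuous, so $z'-z_p=O(\delta^4)$. One call to the algorithm, with constant data and $\epsilon=\delta^4$, thus supplies $z$.

Three further calls with the same tolerance approximate $r(0)$, $r(e_1)$ and $r^*=\min_wr(u(w))$, where $e_1$ is a coordinate vector. By (17), the computed values satisfy

$$k^2\,\frac{r(0)-r^*}{r(0)-r(e_1)}=j^*+O(k^5\delta^\gamma).$$

For large $C_1$, the error is below $1/2$, and rounding recovers $j^*$. The input lengths and $1/\epsilon$ are polynomial in the size of the graph. ■

## V. Application in Wireless Communication System

Consider the multiuser downlink of [1, Sec. V]. The precoder is $G$. User $k$ has channel $H_k$, equalizer $F_k$, stream selector $D_k$ and noise covariance $R_k$, so that

$$\mathrm{MSE}_k=\|F_kH_kG-D_k\|_F^2+\|F_kR_k^{1/2}\|_F^2 .$$

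As in [1], let $F_k=\tilde F_k/a_k$, with a fixed direction $\tilde F_k$ and a variable $a_k>0$. Let the fitted channel density $f_{1,k}$ be that of $\mathrm{vec}(H_k)=\hat h_k+L_k\xi$ with $\nu=2$. The KL-robust design is

$$\min_{G,\,a_k>0}\|G\|_F\quad\text{s.t.}\quad\sup_{D(f\|f_{1,k})\le d_k}\mathbb P_f\{\mathrm{MSE}_k>\varepsilon_k\}\le p_k,\quad\forall k. \tag{18}$$

Define the affine maps

$$A_k(G)=\begin{bmatrix}(G^T\otimes\tilde F_k)L_k\\0\end{bmatrix},\qquad b_k(G,a_k)=\begin{bmatrix}(G^T\otimes\tilde F_k)\hat h_k-a_k\mathrm{vec}(D_k)\\ \|\tilde F_kR_k^{1/2}\|_F\end{bmatrix}.$$

**Corollary 1.** *Suppose that each user has $p_k\le1/8$, or has $p_k\le1/6$ and a circular fit. Then, for all $d_k\ge0$, problem (18) is equivalent to the convex problem*

$$\min_{G,\,a_k>0}\|G\|_F\quad\text{s.t.}\quad r_{\phi(p_k,d_k)}\big(A_k(G),b_k(G,a_k)\big)\le a_k\sqrt{\varepsilon_k},\quad\forall k. \tag{19}$$

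*Proof:* The identity $a_k^2\,\mathrm{MSE}_k=\|A_k\xi+b_k\|^2$ and (2) give the equivalence. Since $\phi(p_k,d_k)\le p_k$, convexity follows from Theorems 1 and 2. ■

Unlike the t-fitted design in [1], problem (19) uses neither a probability inequality nor the zero-forcing equations. Each constraint is evaluated from (3) and (4) by a scalar bisection.

**Remark 2.** A t-distribution with two DoF has infinite variance, so it must be fitted by a criterion such as KL divergence instead of covariance matching. Corollary 1 is exact for the KL ball around that fit. It does not assert that this ball is the least conservative model of a light-tailed channel.

## VI. Conclusions

Among real t and Gaussian distributions, only the t-distribution with two DoF makes the Euclidean norm chance constraint convex in all its data, once the matrix has at least two rows and two columns. It does so exactly for outage levels up to $1/8$, and up to $1/6$ for circular complex data. For every member of the family with finite variance, optimization over one real constraint and a box is NP-hard at each fixed outage level. The circular complex case with $\nu\ne2$ has not been classified here.

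## Appendix A: Proof of Theorem 2

Let $p\le1/6$, and use the real representation in Section III-A. The maps $\hat B$ and $U$ are complex-linear, so their singular values occur in pairs. Hence $\|\hat B\hat x\|^2\le\frac\rho2\|\hat B\|_F^2$ and $U\preceq\frac\tau2I$. By (10), $\tau\le2/5$ and

$$6\rho\le1-\tfrac52\tau\le(1-\tfrac32\tau)(1-\tau). \tag{20}$$

In view of (6), it suffices to show that

$$\tfrac12\|M\|_F^2\le J_c:=(1-\rho/\Delta)\|\hat B\|_F^2+2(1-\tau)\|\hat y\|^2 .$$

Assume $M\neq0$, and scale the direction so that $\|M\|_F=1$. Let $\alpha>0$ be the operator norm of $Z$, and put $V=\mathrm{Tr}(UZ^2)/\tau\le\alpha^2$. By (13) and the Cauchy-Schwarz inequality,

$$\tfrac14\le J_cK_c,\qquad K_c=\Big(\tau+\frac{2\rho\tau}{\tau+2\rho}\Big)V+\frac{2\rho\alpha^2}{1-\tau}.$$

So it is enough to prove $K_c\le1/2$. This will follow from

$$V\le\tfrac12,\qquad \tfrac23\alpha^2\le1-\tfrac13V. \tag{21}$$

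Let $m_i$ be the eigenvalues of $M$. Let $\pi_i\in[0,\frac12]$ be the diagonal entries of $U/\tau$ in an orthonormal eigenbasis of $M$; they sum to one. With $\bar m=\sum\pi_im_i$,

$$V=\sum\pi_im_i^2-\bar m^2\le\tfrac12 .$$

After a sign change and relabeling, $\alpha=m_1-\bar m$. If $\bar m\ge0$, then $\alpha\le1$ and (21) follows. Otherwise, $m_1=s\alpha$ and $\bar m=(s-1)\alpha$ with $s<1$. Since $\pi_1\alpha^2\le V\le\alpha^2$,

$$\begin{aligned}1&\ge m_1^2+2\sum_{i\ge2}\pi_im_i^2\ \ge\ s^2\alpha^2+2(s-1)^2\alpha^2+2V(1-s^2)\\&=\tfrac23\alpha^2+\tfrac13(3s-2)^2\alpha^2+2V(1-s^2)\\&\ge\tfrac23\alpha^2+\big(s^2-4s+\tfrac{10}3\big)V\ \ge\ \tfrac23\alpha^2+\tfrac13V .\end{aligned}$$

This proves (21).

Next, $\frac{2\rho\tau}{\tau+2\rho}\le\frac{\tau+2\rho}4\le\frac\tau4+\frac1{12}$. Together with (20) and (21), this gives

$$2K_c\le\big(\tfrac52\tau+\tfrac16\big)V+\big(1-\tfrac32\tau\big)\big(1-\tfrac13V\big)=1-\tfrac32\tau+\big(3\tau-\tfrac16\big)V\le1 .$$

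Convexity follows as in Theorem 1.

For the converse, apply the proof of Lemma 3 with complex $\xi_1$ and $\xi_2$. Convexity of $r_p$ then forces the quantile of $2\,\mathrm{Re}\,\xi_1+\delta|\xi_2|^2$ to be convex in $\delta$. This is the case $j=2$ of (14), which requires $6p-1\le0$. ■

## Appendix B: Proof of Lemma 4

The density of $(\xi_1,\xi_2)$ is $f(x,\eta)=\frac\nu{2\pi}(1+x^2+\eta^2)^{-1-\nu/2}$. Put $z=h(0)$ and

$$\Psi(\delta,v)=\mathbb P\{\xi_1+\delta\xi_2^2\le z+\delta v\}-(1-p)=\int_{\mathbb R}\int_0^{\delta(v-\eta^2)}f(z+y,\eta)\,dy\,d\eta,$$

where the inner integral is oriented.

Suppose $h$ is convex. Since $h$ is nondecreasing, $h_1=h'(0^+)$ is finite and nonnegative. For any $v>h_1$, one has $\Psi(\delta,v)\ge0$ for small $\delta$. The inner integral divided by $\delta$ is bounded above by the integrable function $vf(0,\eta)$. The reverse Fatou lemma therefore gives

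$$\int(v-\eta^2)f(z,\eta)\,d\eta\ge0. \tag{22}$$

If $\nu\le1$, this integral is $-\infty$, a contradiction.

Now let $1<\nu<2$, and let $v_0>0$ be the value of $v$ at which the integral in (22) vanishes. By (22), $v_0\le h_1$. Convexity gives $h(\delta)\ge z+\delta v_0$, and hence $\Psi(\delta,v_0)\le0$. By the definition of $v_0$,

$$\Psi(\delta,v_0)=\int_{\mathbb R}\int_0^{\delta(v_0-\eta^2)}[f(z+y,\eta)-f(z,\eta)]\,dy\,d\eta .$$

Where $|y|\le2|z|+1$, the integrand is $O\big(|y|(1+\eta^2)^{-2-\nu/2}\big)$. Since $\nu>1$, this part contributes

$$O\Big(\delta^2\int(v_0-\eta^2)^2(1+\eta^2)^{-2-\nu/2}\,d\eta\Big)=O(\delta^2).$$

For $\delta v_0<1$, all remaining points have $y<-2|z|-1$. There both the orientation and the integrand are negative, so the contribution is positive. For small $\delta$, these points include the rectangle

$$\frac1\delta\le\eta\le\frac2\delta,\qquad-\frac1{2\delta}\le y\le-\frac1{4\delta}.$$

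It has area $\delta^{-2}/4$, and on it $f(z,\eta)-f(z+y,\eta)\ge c_1\delta^{2+\nu}$ for a constant $c_1>0$. Thus

$$\Psi(\delta,v_0)\ge\tfrac14c_1\delta^\nu-O(\delta^2)>0$$

for small $\delta$, again a contradiction. ■

## Appendix C: Proof of Lemma 5

Write $\xi_0=\sigma g_0$ and $\eta=\sigma g$, with $g\sim\mathcal N(0,I_k)$. Define

$$\mu_j=\mathbb E[\sigma^{j-1}\Phi'(z_p/\sigma)]\quad(j=0,2),\qquad \mu_j'=\mathbb E[\sigma^{j-2}\Phi''(z_p/\sigma)]\quad(j=0,2,4).$$

These numbers are finite by (15), and $\mu_0,\mu_2>0$. Choose a rational $\theta>0$ so small that

$$\kappa=(\theta\mu_2+\theta^2\mu_2'/2)/\mu_0>0 .$$

Put $v_0=k\mu_2/(2\mu_0)$ and consider $|v-v_0|\le k$. The constant $c_0$ is taken sufficiently small. All implied constants are independent of $k,\delta,z,u,v$.

**Conditional expansion.** Put

$$\ell=u^T\eta,\qquad V=\|\eta\|^2+2\theta\ell-2v,\qquad y=\zeta/\sigma=g_0-z/\sigma .$$

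Expanding (16) shows that $\|X(u)\|\le1+\delta^2v$ is equivalent to $a_2y^2+2a_1y+a_0\le0$, where

$$a_2=\delta\sigma(1+\|u\|^2),\qquad a_1=1+\delta\ell+\delta^2\theta\ell,\qquad a_0=\frac{\delta V+\delta^3(\theta^2\ell^2-v^2)}\sigma .$$

Condition on $(\sigma,g)$, and let

$$\Lambda=\delta(\sigma+\sigma^{-1})(k+\|g\|^2).$$

The quantities $a_2$, $\delta\ell$ and $\delta V/\sigma$ are all $O(\Lambda)$. Furthermore,

$$a_1=1+\delta\ell+O(\Lambda^2),\qquad a_0=\frac{\delta V}\sigma+O(\Lambda^3),\qquad \frac{z-z_p}\sigma=O(\Lambda^3).$$

Suppose $\Lambda\le\Lambda_0$, where $\Lambda_0$ is a small constant. Then the two roots are real and satisfy

$$y_+=\frac{-a_0}{a_1+\sqrt{a_1^2-a_0a_2}}=-\frac{\delta V}{2\sigma}(1-\delta\ell)+O(\Lambda^3),\qquad y_-\le-\frac{a_1}{a_2}\le-\frac1{4\delta\sigma}.$$

The conditional probability of the event is $\Phi(z/\sigma+y_+)-\Phi(z/\sigma+y_-)$. Since $\delta|z|\le1/8$, the second term is at most $\Phi(-1/(8\Lambda))=O(\Lambda^3)$. The first three derivatives of $\Phi$ are bounded, so the conditional probability equals

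$$\Phi\Big(\frac{z_p}\sigma\Big)-\Phi'\Big(\frac{z_p}\sigma\Big)\frac{\delta V}{2\sigma}(1-\delta\ell)+\Phi''\Big(\frac{z_p}\sigma\Big)\frac{\delta^2V^2}{8\sigma^2} \tag{23}$$

up to an error $O(\Lambda^3)$.

If instead $\Lambda>\Lambda_0$, both the conditional probability and (23) are $O(\Lambda^2)$. In either case the error is $O(\Lambda^{2+\gamma})$. By (15), its expectation is $O((k\delta)^{2+\gamma})$.

**Averaging.** The required Gaussian moments are

$$\mathbb E[V\mid\sigma]=k\sigma^2-2v,\qquad \mathbb E[V\ell\mid\sigma]=2\theta\sigma^2\|u\|^2,$$

$$\mathbb E[V^2\mid\sigma]=k(k+2)\sigma^4-4kv\sigma^2+4v^2+4\theta^2\sigma^2\|u\|^2 .$$

Put $H_k(v)=[k(k+2)\mu_4'-4kv\mu_2'+4v^2\mu_0']/8$. Taking expectations in (23) gives

$$\mathbb P\{\|X(u)\|\le1+\delta^2v\}=1-p+\delta\mu_0(v-v_0)+\delta^2\big[\mu_0\kappa\|u\|^2+H_k(v)\big]+O\big((k\delta)^{2+\gamma}\big). \tag{24}$$

**Inversion.** Put $s_u=-\kappa\|u\|^2-H_k(v_0)/\mu_0=O(k^2)$. Take $v=v_0+\delta s$ with $|s-s_u|\le k^2$. For small $c_0$, this $v$ lies in the permitted range, and $H_k(v)-H_k(v_0)=O(k^3\delta)$. The right side of (24) then becomes

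$$1-p+\delta^2\mu_0(s-s_u)+O\big((k\delta)^{2+\gamma}\big).$$

Choose a large constant $C_2$, and then choose $c_0$ so that $C_2c_0^\gamma\le1$. The probability lies on opposite sides of $1-p$ at the two points $s=s_u\pm C_2k^2(k\delta)^\gamma$. Therefore

$$r(u)=1+\delta^2v_0+\delta^3s_u+O(k^3\delta^{3+\gamma}).$$

Subtracting the same formula at $u=0$ gives (17). ■
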